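\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Asymptotically Optimal Data-Driven Stability Certificates without a Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the leading-order cost of certifying a stabilizing output-feedback controller from one noisy input--output trajectory when no noise model is trusted. The plant is linear, strictly proper and of known order, and it may be multivariable and unstable. A procedure may choose its inputs adaptively and pays a linear-quadratic cost while it does so. It must return a nonstabilizing controller with probability at most $\delta$, for every plant of that order and every disturbance sequence that is independent of its own randomization. Suppose that the true plant is minimal with an input matrix of full column rank, and that the true noise is Gaussian with a stable steady-state Kalman filter. We prove that the optimal cost is then $(1+o(1))\log(1/\delta)/\Gamma$ in probability as $\delta\to0$. The constant $\Gamma$ is a max--min information rate per unit cost, of the kind that defines the feedback capacity of a compound Gaussian channel. One procedure attains it on all such plants without a prior or an initial stabilizing controller. The matching lower bound covers all causal experiments, all stopping rules and linear controllers of all orders. For first-order plants with exact measurements, $\Gamma$ reduces to Shannon's capacity formula divided by the control cost. We do not claim that the procedure is computationally efficient.
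\end{abstract}

\begin{IEEEkeywords}
Data-driven control, Noisy measurements, Stability certificates, Experiment design, Feedback capacity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata}-driven designs that guarantee stability usually derive the guarantee from a description of the noise, either a bound \cite{DePersis,vanWaarde} or a distribution \cite{Dean}. For output feedback, Modares, Charalambous and Modares \cite{source} assume Gaussian noise with known covariances and a prior on the plant. They collect data under a dithered feedback, use a delayed instrument, and shrink the uncertainty by discarding noise realizations that contradict the data. The related work \cite{PartI} also estimates the covariances, for white Gaussian noise and a noisy measurement of the full state. Each refinement removes some conservatism. This raises the question of where refinement must end. If each candidate model is judged by the noise it needs in order to explain the data, and nothing is assumed about that noise except exogeneity, what is the cheapest experiment that certifies a controller?

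Two lines of work come close to this question. Randomized inputs give confidence regions that are valid under arbitrary exogenous noise \cite{Campi,Granichin}, but those results do not identify the least cost of a certificate. Results on optimal experiments, in turn, rely on a noise model or a noise bound. They include least costly identification \cite{Bombois}, instance-optimal exploration with a measured state \cite{Wagenmaker}, active identification within a finite model set \cite{Chatz}, and constant-factor optimal experiments for state feedback under bounded errors \cite{Peregudin}. Lower bounds are known for stabilizing particular hard families \cite{Tsiamis,Zeng} and for the excess cost of learned linear-quadratic-Gaussian (LQG) controllers \cite{Lee}. To our knowledge, the exact cost of a stability certificate for a partially observed plant has not been determined.

This paper determines that cost as the error probability $\delta$ tends to zero. A candidate transfer function $G$ explains the data with exactly one noise sequence, $y-Gu$. If $G$ is correct, this sequence is independent of the injected dither. If $G$ is wrong, the dither leaks into it. We show that the mutual information rate of this leak is exactly what limits certification. The plant is strictly proper and its order is known. Costs are evaluated on a minimal plant with a full-column-rank input matrix and Gaussian innovations (Assumptions~\ref{as:plant} and~\ref{as:noise}). The contributions are as follows.
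\begin{enumerate}
\item \textbf{An optimal certificate without a noise model:} We construct a procedure whose error probability is at most $\delta$ for every plant of the given order and every exogenous disturbance. Its cost is $(1+o(1))\log(1/\delta)/\Gamma$ in probability, with $\Gamma$ given by \eqref{eq:Gamma} (Theorem~\ref{th:upper}).
\item \textbf{A matching lower bound:} No procedure with the same guarantee has a smaller leading constant. This holds even if it uses nonlinear adaptive experiments, returns linear controllers of unbounded order, and is given the true model as an unverified hint (Theorem~\ref{th:lower}).
\item \textbf{The structure of good experiments:} The LQG regulator with an independent colored dither achieves at least half of $\Gamma$ (Proposition~\ref{pr:two}). For first-order plants with exact measurements, the regulator with a white dither is optimal and $\Gamma$ is explicit (Proposition~\ref{pr:scalar}).
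\end{enumerate}

Several ideas are borrowed. Max--min constants for adaptive testing go back to Chernoff \cite{Chernoff}, and Degenne and Koolen \cite{Degenne} treat finitely many correct answers. Directed information is the optimal exponent for testing causal influence between two known laws \cite{Permuter}. Our statistic is an information density, and it has the form of the randomization statistics of \cite{Grunwald}. The formula for $\Gamma$ parallels Gaussian feedback capacity \cite{CoverPombra,Kim}, compound channels \cite{Shrader} and capacity per unit cost \cite{Verdu}. A different link between identification and feedback coding appears in \cite{Pedram}. Here both hypotheses are composite, the models form a noncompact set, the plant may be unstable, and the possible answers form an infinite-dimensional set. We handle the last point with normal families, in the spirit of the function-theoretic approach to simultaneous stabilization \cite{Blondel}.

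\vspace{4pt}
\noindent\textit{Notation and definitions:} The symbol $\lambda$ is the unit delay. A filter is a real matrix power series in $\lambda$, acting on sequences that vanish at negative times. It is \emph{stable} if it is rational with no pole in $|\lambda|\le1$. It is a \emph{unit} if it is stable and has a stable inverse. The matrix $[F]_T$ is the lower block-triangular Toeplitz matrix of $F$ on $T$ samples. Thus $[FF']_T=[F]_T[F']_T$, and $\|[F]_T\|\le\|F\|_\infty$ for stable $F$. We write $\langle f\rangle$ for the mean of $f$ over the unit circle and $\col$ for vertical stacking. Logarithms are natural, $\Lambda=\log(1/\delta)$, and $O_{\PP}$, $o_{\PP}$ denote orders in probability as $\delta\to0$.

Let $\cG$ be the set of rational $p\times m$ filters $G$ with $G(0)=0$ and McMillan degree at most $n$. It carries the topology of coefficientwise convergence. We use four classical facts.
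\begin{itemize}
\item[(F1)] \cite{HoKalman} The set $\cG$ is closed, since it is defined by vanishing Hankel minors. Near a point of degree $n$, a minimal realization can be chosen continuously. At such a point the Ho--Kalman algorithm is continuous in the first $2n$ coefficients, up to a change of state coordinates.
\item[(F2)] \cite{WienerMasani} Let $\nu$ be a positive semidefinite matrix measure on the circle, whose absolutely continuous part has density $\nu'$. The infimum of $\det\int f\,d\nu f^*$ over matrix polynomials with $f(0)=I$ is $\exp\langle\log\det\nu'\rangle$. Consequently, the $T$-block Toeplitz matrix of a continuous positive definite density $\nu'$ has log-determinant $T\langle\log\det\nu'\rangle+o(T)$.
\item[(F3)] \cite[Thm.~6.2.1]{Matousek} If $q\ge d_0\ge2$, then $q$ real polynomials of degree at most $D$ in $d_0$ variables take at most $(50Dq/d_0)^{d_0}$ sign patterns in $\{-,0,+\}^q$.
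\item[(F4)] (Montel, \cite{Schiff}) Holomorphic functions on the open unit disc that vanish at $0$ and omit two fixed values are locally uniformly bounded.
\end{itemize}

\section{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Only $n,m,p\ge1$ are known. Let $\Theta$ be the set of all triples $\theta=(A,B,C)$, minimal or not, and let $G_\theta=\lambda C(I-\lambda A)^{-1}B$. Then
\[
y=G_\theta u+d,
\]
where the sequence $d$ collects the effect of $x_0$, $w$ and $v$. A controller $K=(A_K,B_K,C_K,D_K)$, of any order, \emph{stabilizes} $\theta$ if
\[
A_{\rm cl}(\theta,K)=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix}
\]
is Schur. Put $\zeta_k=\col(y_k,u_k)$ and $\bar Q=\operatorname{diag}(Q,R)$, where $Q,R\succ0$ are given. Let $c\ge0$ be a given price per sample.

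\begin{definition}
A \emph{procedure} has a private random seed. At time $k$ it observes $y_k$, applies $u_k$, and may then stop and return a controller $K$. All of these choices are measurable functions of the seed and $y_0,\dots,y_k$. If it stops after $\tau$ samples, its cost is
\[
\cC=\sum_{k<\tau}\bigl(c+\zeta_k^\top\bar Q\zeta_k\bigr).
\]
If it never returns a controller, it \emph{abstains}, and $\tau=\cC=\infty$. It is \emph{$\delta$-sound} if, for every $\theta\in\Theta$ and every deterministic sequence $d$,
\begin{equation}\label{eq:sound}
\PP_{\theta,d}(\tau<\infty,\ K\text{ does not stabilize }\theta)\le\delta .
\end{equation}
\end{definition}

By conditioning, \eqref{eq:sound} extends to every random $d$ that is independent of the seed. It corresponds to the probabilistic stability guarantee of \cite{source}, with abstention in the role of an infeasible design program. Unlike \cite{source}, we omit feedthrough and let $u_k$ depend on $y_k$.

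\vspace{3pt}
\noindent\textbf{Problem 1:} Find the smallest cost of a $\delta$-sound procedure as $\delta\to0$, and a procedure that attains it.
\vspace{3pt}

The cost depends on the true plant $\theta^\circ$ and the true noise. The following assumptions are used only to evaluate the cost. Soundness does not depend on them.

\begin{assumption}\label{as:plant}
The triple $\theta^\circ=(A,B,C)$ is controllable and observable, and $\operatorname{rank}B=m$.
\end{assumption}

\begin{assumption}\label{as:noise}
The data obey
\begin{equation}\label{eq:innov}
\hat x_{k+1}=A\hat x_k+Bu_k+L\Sigma^{1/2}e_k,\quad y_k=C\hat x_k+\Sigma^{1/2}e_k,
\end{equation}
where $\hat x_0=0$, $\Sigma\succ0$, $A-LC$ is Schur, and the $e_k\sim\mathcal N(0,I)$ are i.i.d.\ and independent of the seed.
\end{assumption}

From now on these assumptions are in force, and $\PP$ without a subscript is the true law.

\begin{remark}
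Let $w$ and $v$ be independent white Gaussian noises with positive definite covariances, independent of $x_0$. If $x_0$ is centered Gaussian with the steady-state prediction covariance, then \eqref{eq:innov} is the Kalman filter. For any other law of $x_0$, the pair $(Cx_0+v_0,Ax_0+w_0)$ still has a density. The law of $d$ is then absolutely continuous with respect to the steady-state one, so both theorems below remain true. \hfill$\square$
\end{remark}

\section{Closed-Loop Representation and the Information in the Realized Noise}

This section describes a class of stationary experiments. It then measures how strongly each of them refutes a wrong model.

\subsection{Dithered Feedback Experiments}

By \eqref{eq:innov}, $e=P\zeta$ for the stable filter
\begin{equation}\label{eq:P}
P=\Sigma^{-1/2}\Bigl([I\;\;0]-\lambda C\bigl(I-\lambda(A-LC)\bigr)^{-1}[L\;\;B]\Bigr).
\end{equation}
We partition filters that act on $\zeta$ as $P=[P_y\;\;P_u]$. Note that $P_y(0)=\Sigma^{-1/2}$ and $P_u(0)=0$.

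An \emph{experiment} is a stable $m\times(p+m)$ filter $E$ with $E_u(0)$ invertible. It generates the input through
\begin{equation}\label{eq:exp}
(E\zeta)_k=\eta_k,\qquad \eta_k\sim\mathcal N(0,I)\text{ i.i.d.}
\end{equation}
For polynomial $E$, this is a static gain on a lifted vector of recent inputs and outputs, plus a white dither. We call $E$ \emph{admissible} if $\col(P,E)$ is a unit. The stationary spectrum of $\zeta$ and the average cost are then
\[
S_E=\col(P,E)^{-1}\col(P,E)^{-*},\quad J(E)=c+\langle\tr\bar QS_E\rangle .
\]

Let $u_k=F\hat x_k+F_0e_k$ be the LQG regulator, with average cost $J^\star$, and put $s_k=u_k-F\hat x_k-F_0e_k$. Since $A+BF$ and $A-LC$ are Schur, $\zeta=U\col(e,s)$ for a unit $U$ with state $\hat x$. The first block row of $U^{-1}$ is $P$. Hence the admissible experiments are exactly those with
\begin{equation}\label{eq:youla}
\col(P,E)^{-1}=U\begin{bmatrix}I&0\\Y&\Phi\end{bmatrix},\quad Y\text{ stable},\ \Phi\text{ a unit},
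\end{equation}
that is, $s=Ye+\Phi\eta$. The usual completion of squares gives a constant matrix $H\succ0$ such that
\begin{equation}\label{eq:cost}
J(E)=J^\star+\langle\tr H(YY^*+\Phi\Phi^*)\rangle .
\end{equation}

\subsection{Information Rate of a Candidate Model}

For $G\in\cG$, choose a stable $p\times(p+m)$ filter $N$ that has full row rank on the closed disc and satisfies $N_y(0)=I$ and $N_yG+N_u=0$. This is a left coprime factorization. One choice is the bracket in \eqref{eq:P}, formed from a minimal realization of $G$ and any stable observer. For admissible $E$, define
\begin{equation}\label{eq:I}
\cI_E(G)=\tfrac12\langle\log\det NS_EN^*\rangle-\tfrac12\log\det\Sigma .
\end{equation}
Its finite-horizon counterpart is
\begin{align}
M_G&=(P_yG+P_u)(E_yG+E_u)^{-1},\label{eq:M}\\
\cI_{E,T}(G)&=\tfrac12\log\det\bigl(I+[M_G]_T[M_G]_T^\top\bigr).\nonumber
\end{align}
The series $M_G$ need not be stable. A hat on $M_G$, $\cI_{E,T}$, $S_E$ or $J$ means that $P$ is replaced by a stable filter $\hat P$ with $\hat P_u(0)=0$.

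\begin{lemma}\label{lem:info}
Let $E$ be admissible.
\begin{itemize}
\item[(i)] Both $\cI_{E,T}(G)$ and $\hat\cI_{E,T}(G)$ are superadditive in $T$.
\item[(ii)] $\cI_E(G)=\lim_T\cI_{E,T}(G)/T=\sup_T\cI_{E,T}(G)/T$. In particular, \eqref{eq:I} is nonnegative and does not depend on $N$.
\item[(iii)] The sublevel sets $\{\cI_E\le\gamma\}$ are compact, and $\cI_E$ vanishes exactly at $G_{\theta^\circ}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $M=[M_G]_{T_1+T_2}=\left[\begin{smallmatrix}M_1&0\\X&M_2\end{smallmatrix}\right]$ with $M_i=[M_G]_{T_i}$. The lower right block of $I+M^\top M$ is $I+M_2^\top M_2$. Its Schur complement is
\[
I+M_1^\top M_1+X^\top(I+M_2M_2^\top)^{-1}X\succeq I+M_1^\top M_1 .
\]
Taking determinants proves the claim, with or without hats.

(ii) Put $Z=[Z_1\;\;Z_2]=\Sigma^{-1/2}N\col(P,E)^{-1}$, so that $\cI_E(G)=\frac12\langle\log\det ZZ^*\rangle$. Evaluating $\Sigma^{-1/2}N=Z_1P+Z_2E$ at $\lambda=0$ gives $Z_2(0)=0$ and $Z_1(0)=I$. Multiplying the same identity by $\col(G,I)$ gives $Z_1M_G+Z_2=0$. Since $\det[Z_1]_T=1$,
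\[
\cI_{E,T}(G)=\tfrac12\log\det\bigl([Z]_T[Z]_T^\top\bigr).
\]
The filter $Z$ has full row rank on the closed disc, so it has a stable right inverse $Z^+$. The eigenvalues of $[Z]_T[Z]_T^\top$ therefore lie in $[\|Z^+\|_\infty^{-2},\|Z\|_\infty^2]$. So do those of the $T$-block Toeplitz matrix of $ZZ^*$. The two matrices differ by the contribution of the initial state of $Z$, whose rank is at most the degree of $Z$. Their log-determinants thus differ by $O(1)$, and (F2) gives the limit. By (i) and Fekete's lemma, the limit equals the supremum.

(iii) Each $\cI_{E,T}$ is continuous, so the sublevel sets are closed by (ii). On such a set $\cI_{E,T}\le\gamma T$ for all $T$, which bounds each coefficient of $M_G$. Solving \eqref{eq:M} gives
\begin{equation}\label{eq:inv}
G=(P_y-M_GE_y)^{-1}(M_GE_u-P_u),
\end{equation}
where the inverted series has constant term $P_y(0)$. Hence each coefficient of $G$ is bounded, and compactness follows from (F1). Finally, $\cI_E(G)=0$ if and only if $M_G=0$, that is, $G=-P_y^{-1}P_u=G_{\theta^\circ}$.
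\end{proof}

\begin{remark}\label{rem:bode}
When $E$ is run on the true plant, the noise required by the model $G$ is
\[
y-Gu=N_y^{-1}\Sigma^{1/2}Z_1(e-M_G\eta).
\]
Thus $\cI_{E,T}(G)$ is the mutual information between $T$ samples of this noise and the dither. Jensen's formula applied to $\det Z_1$ also gives
\[
\cI_E(G)=\sum_i\log\frac1{|\lambda_i|}+\tfrac12\langle\log\det(I+M_GM_G^*)\rangle ,
\]
where the $\lambda_i$ are the zeros of $\det\col(N,E)$ in the open disc. Their reciprocals are the unstable poles that the feedback $E$ would produce on the model $G$. The second term measures the coherence between the residual and the dither, and it tends to zero with the dither amplitude. The first term does not depend on that amplitude. It is the Bode term known from feedback communication \cite{Elia}. \hfill$\square$
\end{remark}

To certify $K$, one must refute every model in
\[
\cB(K)=\{G_\theta:\ \theta\in\Theta\text{ is not stabilized by }K\}.
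\]
This set contains every $G$ of degree less than $n$, since a decoupled unstable state can be appended to its realization. Define
\begin{equation}\label{eq:Gamma}
\Gamma(K)=\sup_{E\ \rm adm.}\ \inf_{G\in\cB(K)}\frac{\cI_E(G)}{J(E)},\qquad \Gamma=\sup_K\Gamma(K).
\end{equation}
A small change of $E$ in $\|\cdot\|_\infty$ keeps $S_E$ between $(1-\kappa)S_E$ and $(1+\kappa)S_E$ for a small $\kappa$. It therefore changes $J(E)$ little, and it changes $\cI_E$ little uniformly on $\cG$. So the supremum may be restricted to polynomials $E$ with rational coefficients.

\begin{lemma}\label{lem:robust}
\begin{itemize}
\item[(i)] If $K$ stabilizes $\theta^\circ$, then $0<\Gamma(K)\le\Gamma<\infty$.
\item[(ii)] Let $E$ be admissible and $0<\gamma_1<\inf_{\cB(K)}\cI_E$. There are $T_0$ and $\epsilon>0$ such that
\[
\hat\cI_{E,T}(G)\ge\gamma_1T_0\lfloor T/T_0\rfloor\quad\text{for all }T\text{ and }G\in\cB(K'),
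\]
whenever $\|\hat P-P\|_\infty\le\epsilon$ and the matrices of $K'$ are within $\epsilon$ of those of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $G\notin\cB(K)$ exactly when $G$ has degree $n$ and $K$ stabilizes its minimal realization. By (F1), this condition is open in $(G,K)$.

(i) The set $\cB(K)$ is closed and does not contain $G_{\theta^\circ}$. By Lemma~\ref{lem:info}(iii), $\inf_{\cB(K)}\cI_E>0$. Next, $0\in\cB(K)$ for every $K$. With $S_{yy}$ the output block of $S_E$, we have $\cI_E(0)\le\frac12\langle\tr\Sigma^{-1}S_{yy}\rangle$, which is at most a fixed multiple of $J(E)$.

(ii) By superadditivity it suffices to treat $T=T_0$. Suppose that the claim fails for $T_0=2^j$ and $\epsilon=1/j$, for every $j$. Then there are $\hat P_j\to P$, $K_j\to K$ and $G_j\in\cB(K_j)$ with $\hat\cI_{E,2^j}(G_j)<\gamma_12^j$. Superadditivity gives $\hat\cI_{E,2^i}(G_j)<\gamma_12^i$ for $i\le j$. By \eqref{eq:inv} with $\hat P_j$, each coefficient of $G_j$ stays bounded. A subsequence converges to some $G\in\cB(K)$, and $\cI_{E,2^i}(G)\le\gamma_12^i$ for all $i$. Hence $\cI_E(G)\le\gamma_1$, a contradiction.
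\end{proof}

\section{Optimal Certification from Noisy Measurements}

We first construct a procedure with cost constant $1/\Gamma$. We then prove that no sound procedure has a smaller one.

\subsection{A Data-Based Certificate and Its Cost}

Suppose that $\hat P$, an experiment $E$ and a horizon $T$ have been chosen from the data before some time $t_0$. Run \eqref{eq:exp} for $t_0\le k<t_0+T$ with a fresh dither. Stack the dither into $\eta\in\mathbb R^{mT}$, and stack the values of $\hat P\zeta$ at these times into $\hat e\in\mathbb R^{pT}$. For $G\in\cG$, put $M=[\hat M_G]_T$ and $r=\hat e-M\eta$, and define
\begin{equation}\label{eq:stat}
\imath(G)=\hat\cI_{E,T}(G)+\tfrac12r^\top(I+MM^\top)^{-1}r-\tfrac12\|\hat e\|^2 .
\end{equation}
The next lemma holds however inaccurate $\hat P$ is.

\begin{lemma}\label{lem:valid}
For every $\theta\in\Theta$ and every $d$, $\PP_{\theta,d}(\imath(G_\theta)\ge\Lambda)\le\delta$.
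\end{lemma}

\begin{proof}
Condition on everything before $t_0$, and let $G=G_\theta$. If the dither changes by $\Delta\eta$, then $\Delta y=G\Delta u$ and $(E_yG+E_u)\Delta u=\Delta\eta$. Hence $\Delta\hat e=M\Delta\eta$, and $r$ does not depend on $\eta$. A Gaussian integral gives
\[
\mathbb E\,e^{-\frac12\|r+M\eta\|^2}=\frac{e^{-\frac12r^\top(I+MM^\top)^{-1}r}}{\det(I+MM^\top)^{1/2}} .
\]
So $\mathbb E\exp\imath(G)=1$, and Markov's inequality applies.
\end{proof}

Let $\Pi_G$ be the orthogonal projector onto the row space of $[I\;\;-M]$. It has rank $pT$, and
\begin{equation}\label{eq:proj}
\imath(G)=\hat\cI_{E,T}(G)+\tfrac12\|\Pi_G\col(\hat e,\eta)\|^2-\tfrac12\|\hat e\|^2 .
\end{equation}
The entries of $M$ are unbounded on $\cG$, but the projectors form a small family.

\begin{lemma}\label{lem:unif}
Fix $\hat P$ and $E$, and let $g\sim\mathcal N(0,I_{(p+m)T})$ with $T\ge2$. With probability at least $1-c_1/T$,
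\[
\sup_{G\in\cG}\bigl|\|\Pi_Gg\|^2-pT\bigr|\le c_1\sqrt{T\log T},
\]
where $c_1$ depends only on $n,m,p$.
\end{lemma}

\begin{proof}
The coefficient of $\lambda^j$ in $G_\theta$, and hence in $\hat M_{G_\theta}$, is a polynomial in $\theta$ of degree at most $2j$. Each entry of $\Pi_{G_\theta}$ is therefore a ratio $\pi_{ab}/\pi_0$ of polynomials of degree at most $4pT^2$, with $\pi_0=\det(I+MM^\top)>0$.

Apply (F3) to the $O(T^4)$ polynomials $\pi_{ab}-kT^{-2}\pi_0$ with integer $|k|\le T^2$. They take at most $T^{c_2}$ sign patterns, with $c_2=c_2(n,m,p)$. Two projectors with the same pattern differ by at most $T^{-2}$ in each entry, and so by at most $(p+m)/T$ in norm.

For one representative of each pattern, use the tail bound $\PP(|\chi^2_{pT}-pT|\ge2\sqrt{pTx}+2x)\le2e^{-x}$ with $x=(c_2+1)\log T$, and take a union bound. The approximation error is at most $(p+m)\|g\|^2/T$. By Chebyshev's inequality, this is at most $2(p+m)^2$ with probability $1-O(1/T)$.
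\end{proof}

The filter $\hat P$ comes from a short pilot experiment. Its first stage uses impulses of geometrically growing size, as in \cite{ChenHazan}.

\begin{lemma}\label{lem:pilot}
There is a pilot experiment, depending only on $n,m,p,\delta$, that has cost $O_{\PP}(\sqrt\Lambda)$ and returns a polynomial $\hat P$ with $\hat P_u(0)=0$ and $\|\hat P-P\|_\infty=o_{\PP}(\Lambda^{-1/5})$.
\end{lemma}

\begin{proof}
Let $\alpha=\Lambda^{1/(4m)}$, and use $m$ consecutive windows of $2n+1$ samples. In window $i$, the first input is $\alpha^i$ times the $i$th unit vector, and the other inputs are zero. Earlier windows contribute $O(\alpha^{i-1})$ to the output, and $d$ contributes $O_{\PP}(1)$. Dividing by $\alpha^i$ therefore gives the $i$th columns of the first $2n$ Markov parameters with error $O_{\PP}(1/\alpha)$. By (F1), we obtain $\hat\theta$ that tends to $\theta^\circ$ in probability, in suitable coordinates. This stage costs $O_{\PP}(\sqrt\Lambda)$ and leaves a state of size $O_{\PP}(\Lambda^{1/4})$.

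Compute regulator and observer gains for $\hat\theta$ from the Riccati equations with weights $(\hat C^\top\hat C,I)$ and $(\hat B\hat B^\top,I)$. For $2\lceil\sqrt\Lambda\rceil$ steps, apply this observer-based feedback plus a standard white dither, and feed the actual input to the observer. The construction is independent of coordinates and continuous at $\theta^\circ$, where it gives an admissible experiment. Condition on the first stage. With probability tending to one, the last $\lceil\sqrt\Lambda\rceil$ samples of $\zeta$ then equal those of a stationary Gaussian process, up to an exponentially small transient. The spectrum of that process lies between two fixed positive multiples of $I$. This stage also costs $O_{\PP}(\sqrt\Lambda)$.

On these samples, regress $y_k$ on $\zeta_{k-1},\dots,\zeta_{k-\ell}$, with $\ell=\lceil\log^2\Lambda\rceil$. Let $\hat D_j$ be the coefficients and $\hat\Sigma$ the residual covariance, and set
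\[
\hat P=\hat\Sigma^{-1/2}\Bigl([I\;\;0]-\sum_{j=1}^\ell\hat D_j\lambda^j\Bigr).
\]
Since the spectrum is bounded, each sample covariance has standard deviation $O(\Lambda^{-1/4})$. The sample covariance matrix thus has error $O_{\PP}(\ell\Lambda^{-1/4})$, and its population version is bounded above and below uniformly in $\ell$. The true predictor \eqref{eq:P} has geometrically decaying coefficients, so truncation at lag $\ell$ causes a bias smaller than any power of $1/\Lambda$. Hence $(\hat D_j)_j$ and $\hat\Sigma$ have Euclidean error $O_{\PP}(\ell\Lambda^{-1/4})$. This gives $\|\hat P-P\|_\infty=O_{\PP}(\ell^{3/2}\Lambda^{-1/4})$.
\end{proof}

The procedure has three steps. It abstains if any step is undefined or infeasible.
\begin{enumerate}
\item Run the pilot of Lemma~\ref{lem:pilot}.
\item Consider triples $(K,E,T)$ in which $K$ and the polynomial $E$ have rational coefficients, $T\ge\sqrt\Lambda$, $\col(\hat P,E)$ is a unit, and
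\begin{gather}
\|E\|_\infty\le\log\Lambda,\quad\|\col(\hat P,E)^{-1}\|_\infty\le\log\Lambda,\label{eq:des1}\\
\inf_{G\in\cB(K)}\hat\cI_{E,T}(G)\ge\Lambda+\Lambda^{9/10}.\label{eq:des2}
\end{gather}
Select the first triple, in a fixed enumeration, for which $T\hat J(E)$ is within $1$ of its infimum.
\item Run $E$ for $T$ samples. Return $K$ if $\imath(G)\ge\Lambda$ for all $G\in\cB(K)$, and abstain otherwise.
\end{enumerate}
These steps are measurable, because the infima over $\cB(K)$ can be taken over a countable dense subset.

\begin{theorem}\label{th:upper}
\begin{itemize}
\item[(a)] The procedure is $\delta$-sound for every $\delta\in(0,1)$.
\item[(b)] Under Assumptions~\ref{as:plant} and~\ref{as:noise}, for every $0<\gamma<\Gamma$,
\[
\PP\bigl(\cC\le\log(1/\delta)/\gamma\bigr)\to1\quad\text{as }\delta\to0 .
\]
\item[(c)] Let $K$ stabilize $\theta^\circ$. Suppose that the controller in Step 2 is fixed to be $K$, or an estimate from the pilot whose matrices tend to those of $K$ in probability. Then (a) holds, and (b) holds with $\Gamma(K)$ in place of $\Gamma$.
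\end{itemize}
\end{theorem}

\begin{proof}
(a) If the returned $K$ does not stabilize $\theta$, then $G_\theta\in\cB(K)$, and so $\imath(G_\theta)\ge\Lambda$. Lemma~\ref{lem:valid} bounds the probability of this by $\delta$.

(b) \emph{The selected design.} Fix $\gamma<\gamma_2<\Gamma$. Choose $K_1$, an admissible polynomial $E_1$ with rational coefficients, and $\gamma_1$ such that
\[
\inf_{\cB(K_1)}\cI_{E_1}>\gamma_1>\gamma_2J(E_1).
\]
Take $T_0$ from Lemma~\ref{lem:robust}(ii), a rational $K'$ close to $K_1$, and $T_1=T_0\lceil(\Lambda+\Lambda^{9/10})/(\gamma_1T_0)\rceil$. By Lemmas~\ref{lem:robust} and~\ref{lem:pilot}, the triple $(K',E_1,T_1)$ is feasible with probability tending to one, and $\hat J(E_1)\to J(E_1)$ in probability.

Hence, with probability tending to one, the pilot costs at most $\Lambda^{2/3}$, and the selected triple $(K,E,T)$ and the filter $\hat P$ satisfy
\[
T\hat J(E)\le\Lambda/\gamma_2,\qquad\|\hat P-P\|_\infty\le\Lambda^{-1/5}.
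\]
Condition on such a pilot. The estimates below are uniform over these pilots. Since $\hat P\hat S_E\hat P^*=I$, we have $\hat J(E)\ge p\,\|\bar Q^{-1}\|^{-1}\|\hat P\|_\infty^{-2}$, and so $T=O(\Lambda)$.

\emph{The cost.} Put $\cW=\col(P,E)$ and $\hat\cW=\col(\hat P,E)$. Then
\[
\cW^{-1}=\hat\cW^{-1}\bigl(I+(\cW-\hat\cW)\hat\cW^{-1}\bigr)^{-1}.
\]
By \eqref{eq:des1}, the perturbation of $I$ has norm at most $\Lambda^{-1/5}\log\Lambda$. So $E$ is admissible, $\|\cW^{-1}\|_\infty=O(\log\Lambda)$, and $J(E)\le(1+o(1))\hat J(E)$.

The stacked vector $g=\col(e,\eta)$ of Step 3 is standard Gaussian. The signal $\zeta$ in Step 3 is the zero-state response of $\cW^{-1}$ to $g$, plus a transient. The norm of the transient is at most $\|\cW^{-1}\|_\infty\|\cW\|_\infty$ times the norm of the pilot data, which is $o(\sqrt\Lambda)$ in total. The $\bar Q$-weighted norm of the zero-state response has mean square at most $T\langle\tr\bar QS_E\rangle$. Its variance is $O(\log^2\Lambda)$ by the Gaussian Poincar\'e inequality. The total cost of all samples is therefore at most $\Lambda/\gamma_2+o_{\PP}(\Lambda)$.

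\emph{The test.} Since $\hat e-e$ consists of samples of $(\hat P-P)\zeta$, we have $\|\hat e-e\|=O_{\PP}(\Lambda^{3/10})$. Also $\|g\|=O_{\PP}(\Lambda^{1/2})$. Replacing $\hat e$ by $e$ in \eqref{eq:proj} thus changes $\imath(G)$ by $O_{\PP}(\Lambda^{4/5})$, uniformly in $G$. Lemma~\ref{lem:unif} and $\|e\|^2=pT+O_{\PP}(\sqrt T)$ now give
\[
\sup_{G\in\cG}|\imath(G)-\hat\cI_{E,T}(G)|=O_{\PP}(\Lambda^{4/5}).
\]
By \eqref{eq:des2}, Step 3 returns $K$ with probability tending to one.

(c) Repeat the argument with $K_1=K$ and with $K'$ equal to the fixed controller.
\end{proof}

\subsection{A Lower Bound for All Procedures}

A change-of-measure argument needs wrong models that are fixed before the controller is known. The next lemma shows that finitely many models suffice against controllers of all orders.

\begin{lemma}\label{lem:finite}
Let $E$ be admissible and $\kappa>0$. There is a finite set $\mathcal F\subset\Theta$ that has no common stabilizing controller and satisfies $\cI_E(G_\theta)\le\Gamma J(E)+\kappa$ for all $\theta\in\mathcal F$.
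\end{lemma}

\begin{proof}
The set $\mathcal V=\{\cI_E\le\Gamma J(E)+\kappa/2\}$ is compact. By \eqref{eq:Gamma}, it meets $\cB(K)$ for every $K$. If it contains a model of degree less than $n$, one unstabilizable realization of that model serves as $\mathcal F$.

Otherwise, by (F1), $\mathcal V$ is the image of a compact set $\tilde{\mathcal V}\ni\theta^\circ$ of minimal triples. This set has no common stabilizer. Let
\[
\mathcal U=\{\theta\text{ minimal}:\ \cI_E(G_\theta)<\Gamma J(E)+\kappa\}\supset\tilde{\mathcal V}.
\]
The set $\mathcal U$ is open, because \eqref{eq:I} is continuous in $\theta$ when $N$ is built from a locally constant observer gain. Suppose that every finite subset of $\mathcal U$ has a common stabilizer. We construct one for $\tilde{\mathcal V}$, which is a contradiction.

Take increasing finite sets $\mathcal F_j\subset\mathcal U$ with dense union, and common stabilizers $K_j$. Let $\mathcal F_1$ contain $\theta^\circ$ and all triples obtained by adding $\epsilon$ or $2\epsilon$ to one entry of $\theta^\circ$, for a small $\epsilon>0$. Let $\cT_j$ be the transfer matrix from $(w,v)$ to $(x,u)$ in the loop of $\theta^\circ$ and $K_j$. It is stable, and its blocks $\cT_j^{xw}$, $\cT_j^{xv}$ and $\cT_j^{uw}$ vanish at $\lambda=0$. For $\theta=\theta^\circ+(\Delta_A,\Delta_B,\Delta_C)$, put $\Delta=\left[\begin{smallmatrix}\Delta_A&\Delta_B\\\Delta_C&0\end{smallmatrix}\right]$. The plant $\theta$ arises from the feedback $\col(w,v)=\Delta\col(x,u)$, so
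\begin{equation}\label{eq:det}
\det(I-\Delta\cT_j(\lambda))=\frac{\det(I-\lambda A_{\rm cl}(\theta,K_j))}{\det(I-\lambda A_{\rm cl}(\theta^\circ,K_j))}.
\end{equation}

Apply \eqref{eq:det} to the members of $\mathcal F_1$. Every entry of the three blocks named above omits the values $1/\epsilon$ and $1/(2\epsilon)$ on the disc. By (F4), these blocks are locally uniformly bounded. The fourth block satisfies $\lambda B\cT_j^{uv}=(I-\lambda A)\cT_j^{xv}$. Since $\operatorname{rank}B=m$, the maximum principle bounds it too. Passing to a subsequence, $\cT_j\to\cT$ locally uniformly on the open disc.

The function $\det(I-\Delta\cT)$ equals $1$ at $\lambda=0$. By Hurwitz's theorem, it has no zero in the open disc when $\theta\in\bigcup_j\mathcal F_j$. By density and Hurwitz's theorem again, the same holds for all $\theta\in\mathcal U$.

For $\theta=(A',B',C')$, write $\theta^\rho=(A'/\rho,B'/\rho,C')$. Choose $0<\rho<1$ such that $\theta^\rho\in\mathcal U$ for all $\theta\in\tilde{\mathcal V}$. By compactness, $\det(I-\Delta\cT(\lambda))$ is bounded away from zero over these $\theta^\rho$ and $|\lambda|\le\rho$. The same is then true of $\det(I-\Delta\cT_j(\lambda))$ for some large $j$. By \eqref{eq:det}, $A_{\rm cl}(\theta^\rho,K_j)$ has spectral radius less than $1/\rho$ for all $\theta\in\tilde{\mathcal V}$. Let $K'$ be $K_j$ with $A_K$ and $B_K$ multiplied by $\rho$. Then $A_{\rm cl}(\theta,K')=\rho A_{\rm cl}(\theta^\rho,K_j)$, so $K'$ stabilizes all of $\tilde{\mathcal V}$.
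\end{proof}

An arbitrary procedure produces spectra that need not be rational or bounded. The next lemma dominates them by admissible experiments.

\begin{lemma}\label{lem:approx}
Let $Y\in H^2$ and $0\preceq\Psi\in L^1$ have real Fourier coefficients, and let
\begin{equation}\label{eq:S}
S=U\begin{bmatrix}I&Y^*\\Y&YY^*+\Psi\end{bmatrix}U^*.
\end{equation}
For every $\kappa>0$ there are an admissible $E$ and a scalar function $\varphi\ge1$ such that $S\preceq\varphi S_E$ almost everywhere, $\langle\log\varphi\rangle\le\kappa$, and $J(E)\le c+\langle\tr\bar QS\rangle+\kappa$.
\end{lemma}

\begin{proof}
Fix $\beta>0$. Let $Y_j$ and $\Psi_j$ be the Fej\'er means of $Y$ and $\Psi+\beta I$. They converge in $L^2$ and $L^1$, respectively, and $\Psi_j\succeq\beta I$. By the matrix Fej\'er--Riesz theorem, $\Psi_j=\Phi_j\Phi_j^*$ for a unit $\Phi_j$. Let $E_j$ correspond to $(Y_j,\Phi_j)$ in \eqref{eq:youla}. Then $J(E_j)\to c+\langle\tr\bar QS\rangle+O(\beta)$. Also $S\preceq\varphi_jS_{E_j}$, where
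\begin{align*}
\varphi_j^{1/2}&=\left\|\begin{bmatrix}I&0\\\Phi_j^{-1}(Y-Y_j)&\Phi_j^{-1}\Psi^{1/2}\end{bmatrix}\right\|\\
&\le1+\beta^{-1/2}\bigl(\|Y-Y_j\|+\|\Psi+\beta I-\Psi_j\|^{1/2}\bigr).
\end{align*}
Hence $\langle\log\varphi_j\rangle\to0$. Choose $\beta$ small and then $j$ large.
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:plant} and~\ref{as:noise} hold. Consider any family of $\delta$-sound procedures, which may depend on $(\theta^\circ,L,\Sigma)$. For every $\gamma>\Gamma$,
\[
\PP\bigl(\cC\le\log(1/\delta)/\gamma\bigr)\to0\quad\text{as }\delta\to0 .
\]
For procedures that can return only one prescribed controller $K$, the same holds for every $\gamma>\Gamma(K)$.
\end{theorem}

\begin{proof}
Suppose that the event $\mathcal A=\{\cC\le\Lambda/\gamma\}$ has probability bounded away from zero along a sequence $\delta\to0$.

\emph{Step 1: removing the end of the experiment.} The signals $e$ and $s$ are stable filters of $\zeta$, and $\hat x$ is a strictly causal stable filter of $\zeta$. So on $\mathcal A$,
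\[
\sum_{k\le\tau}\|\hat x_k\|^2+\sum_{k<\tau}\bigl(\|\zeta_k\|^2+\|e_k\|^2+\|s_k\|^2\bigr)\le c_3\Lambda
\]
for a constant $c_3$. By the law of large numbers for $\|e_k\|^2$, we may remove an event of vanishing probability and assume that $\tau\le c_4\Lambda$ on $\mathcal A$. There is a time $\sigma\ge0$ with
\[
\tau-\sqrt\Lambda\le\sigma\le\tau,\qquad\|\hat x_\sigma\|^2\le c_3\sqrt\Lambda .
\]
Indeed, take $\sigma=0$ if $\tau\le\sqrt\Lambda$, and use the pigeonhole principle otherwise.

\emph{Step 2: a limiting spectrum.} Put $\chi(\lambda)=\sum_{k<\sigma}\col(e_k,s_k)\lambda^k$. Let $\mu_\Lambda$ be the measure with density $\chi\chi^*/\Lambda$ relative to normalized arc length. On $\mathcal A$, the pair $(\sigma/\Lambda,\mu_\Lambda)$ lies in a fixed set that is compact and metrizable in the weak topology. Along a subsequence, the laws of this pair restricted to $\mathcal A$ converge to a nonzero measure. Fix a point $(t,\mu)$ in its support. For every open neighborhood $\mathcal O$ of this point,
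\begin{equation}\label{eq:support}
\liminf\PP\bigl(\mathcal A,\ (\sigma/\Lambda,\mu_\Lambda)\in\mathcal O\bigr)>0 .
\end{equation}

For fixed $i\ge0$, the sums $\sum_{k<j}(e_{k+i}e_k^\top-1_{\{i=0\}}I)$ form a martingale in $j$, with second moment $O(\Lambda)$ for $j\le c_4\Lambda$. For $i\ge1$, so do the sums $\sum_{k<j}\tilde s_ke_{k+i}^\top$. Here $\tilde s_k=s_k$ if $k<\tau$ and $\sum_{l\le k}\|s_l\|^2\le c_3\Lambda$, and $\tilde s_k=0$ otherwise. By Doob's inequality, all these sums are $o_{\PP}(\Lambda)$, uniformly in $j\le c_4\Lambda$. Fourier coefficients are weakly continuous, so \eqref{eq:support} has two consequences. The block $\mu_{ee}$ is $tI$ times normalized arc length, and the Fourier coefficients of $\mu_{se}$ with negative index vanish.

The signal $U\chi$ equals $\zeta$ before time $\sigma$. Afterwards it is the free response from $\hat x_\sigma$, which has energy $O(\sqrt\Lambda)$. Parseval's identity and \eqref{eq:support} give
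\begin{equation}\label{eq:budget}
ct+\int\tr\bigl(\bar QU\,d\mu\,U^*\bigr)\le1/\gamma .
\end{equation}

\emph{Step 3: wrong models and their noise.} We choose a finite set $\mathcal F\subset\Theta$ with no common stabilizer. For each $\theta\in\mathcal F$ we also choose a factor $N$ of $G_\theta$, a polynomial $f$ with $f(0)=I$, and a matrix $\Omega\succ0$. The aim is to make the continuous function
\begin{multline*}
\Xi_\theta(t',\mu')=\frac{t'}2\log\frac{\det\Omega}{\det\Sigma}-\frac12\int\tr d\mu'_{ee}\\
+\frac12\int\tr\bigl(\Omega^{-1}fNU\,d\mu'\,(fNU)^*\bigr)
\end{multline*}
less than $1$ at $(t,\mu)$.

If $t=0$, take $\mathcal F=\{(2I,0,0)\}$, $N=[I\;\;0]$, $f=I$, and $\Omega$ a large multiple of $I$.

Let $t>0$. Since $\mu\succeq0$ and $\mu_{ee}$ is absolutely continuous, the singular part of $\mu$ is confined to the block $\mu_{ss}$. By Step 2, the absolutely continuous part of $U(\mu/t)U^*$ then has a density $S$ of the form \eqref{eq:S}. Fix $\kappa>0$. Take $E$ from Lemma~\ref{lem:approx}, so that $J(E)\le1/(\gamma t)+\kappa$ by \eqref{eq:budget}. Then take $\mathcal F$ from Lemma~\ref{lem:finite}. For $\theta\in\mathcal F$,
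\[
\langle\log\det NSN^*\rangle\le2\cI_E(G_\theta)+\log\det\Sigma+p\kappa .
\]
Apply (F2) to $\nu=NU(\mu/t)(NU)^*$. It gives $f$ and $\Omega\succ0$ with
\[
\Omega\succeq\int f\,d\nu f^*,\qquad\tfrac12\log\frac{\det\Omega}{\det\Sigma}\le\cI_E(G_\theta)+p\kappa .
\]
Both can be taken real, because $\nu$ has real Fourier coefficients. The two integrals in $\Xi_\theta(t,\mu)$ together contribute at most zero. Hence
\[
\Xi_\theta(t,\mu)\le t\bigl(\Gamma J(E)+(p+1)\kappa\bigr)\le\frac\Gamma\gamma+t\kappa(\Gamma+p+1),
\]
which is less than $1$ for small $\kappa$.

In both cases there are $\epsilon>0$ and a neighborhood $\mathcal O$ of $(t,\mu)$ on which $\Xi_\theta\le1-2\epsilon$ for every $\theta\in\mathcal F$.

\emph{Step 4: change of measure.} For $\theta\in\mathcal F$ and $0\le j\le c_4\Lambda$, let $\PP'_{\theta,j}$ be the law with plant $\theta$ and disturbance $d=(fN_y)^{-1}e'$. The $e'_k$ are independent centered Gaussian vectors, independent of the seed. Their covariance is $\Omega$ for $k<j$ and $\Lambda I$ for $k\ge j$.

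Under this law $e'=fN\zeta$, and $(fN\zeta)_k$ equals $y_k$ plus a function of earlier data. The conditional density of $y_k$, given the seed and the past, is therefore the density of $e'_k$ evaluated at $(fN\zeta)_k$. Let $\mathcal L_{\theta,j}$ be the log-likelihood ratio of $\PP$ to $\PP'_{\theta,j}$ for the first $\tau$ samples. On $\mathcal A$,
\begin{multline*}
\mathcal L_{\theta,\sigma}\le\frac\sigma2\log\frac{\det\Omega}{\det\Sigma}+O(\sqrt\Lambda\log\Lambda)\\
+\frac12\sum_{k<\sigma}\bigl(\|\Omega^{-1/2}(fN\zeta)_k\|^2-\|e_k\|^2\bigr).
\end{multline*}
The remainder covers the at most $\sqrt\Lambda$ samples with $\sigma\le k<\tau$. Each contributes at most $O(\log\Lambda)+\|(fN\zeta)_k\|^2/(2\Lambda)$, and $\sum_{k<\tau}\|(fN\zeta)_k\|^2=O(\Lambda)$.

The signals $fN\zeta$ and $fNU\chi$ agree before time $\sigma$. Parseval's identity thus gives
\[
\mathcal L_{\theta,\sigma}\le\Lambda\,\Xi_\theta(\sigma/\Lambda,\mu_\Lambda)+o(\Lambda).
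\]
For large $\Lambda$, the event in \eqref{eq:support} therefore implies $\mathcal L_{\theta,\sigma}\le(1-\epsilon)\Lambda$ for every $\theta\in\mathcal F$. The returned controller fails on some $\theta\in\mathcal F$. Let $\mathcal D_\theta$ be the event that $\tau<\infty$ and $K$ does not stabilize $\theta$. By \eqref{eq:sound}, the probability in \eqref{eq:support} is at most
\begin{align*}
&\sum_{\theta,j}\PP\bigl(\mathcal D_\theta,\ \mathcal L_{\theta,j}\le(1-\epsilon)\Lambda\bigr)\\
&\quad\le\sum_{\theta,j}e^{(1-\epsilon)\Lambda}\,\PP'_{\theta,j}(\mathcal D_\theta)\le|\mathcal F|(c_4\Lambda+1)e^{-\epsilon\Lambda}.
\end{align*}
This tends to zero, which contradicts \eqref{eq:support}.

For a prescribed $K$, replace the set of Lemma~\ref{lem:finite} by a single $\theta$ that $K$ does not stabilize and that satisfies $\cI_E(G_\theta)\le\Gamma(K)J(E)+\kappa$. Such a $\theta$ exists by \eqref{eq:Gamma}.
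\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} solve Problem 1. The procedure of Theorem~\ref{th:upper} satisfies
\[
\frac{\cC}{\log(1/\delta)}\longrightarrow\frac1\Gamma\quad\text{in probability},
\]
and no $\delta$-sound family has a smaller limit.

\begin{remark}
Theorem~\ref{th:lower} allows the procedure to be tailored to the true model. An unverified physical prior therefore cannot improve the leading constant, even if it happens to be exact. The proof uses only Gaussian disturbances, so assuming Gaussian noise with an unknown, possibly nonstationary covariance does not improve it either. A procedure that trusts a specific noise model, as in \cite{source}, meets a weaker requirement than \eqref{eq:sound} and is not covered by the bound. \hfill$\square$
\end{remark}

\section{Consequences and an Example}

Let $\Gamma_0$ be defined as $\Gamma$ in \eqref{eq:Gamma}, but using only experiments with $Y=0$ in \eqref{eq:youla}. These experiments run the LQG regulator and add an independent colored dither. The following result adapts the argument of Cover and Pombra \cite{CoverPombra} that feedback at most doubles Gaussian capacity.

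\begin{proposition}\label{pr:two}
Under Assumptions~\ref{as:plant} and~\ref{as:noise}, $\Gamma/2\le\Gamma_0\le\Gamma$.
\end{proposition}

\begin{proof}
Let $E_\pm$ correspond to $(\pm Y,\Phi)$. Let $E_0$ correspond to $(0,\Phi_0)$, where the unit $\Phi_0$ satisfies $\Phi_0\Phi_0^*=YY^*+\Phi\Phi^*$. By \eqref{eq:cost}, the three experiments have the same cost. Moreover, $S_{E_+}+S_{E_-}=2S_{E_0}$. Since $\log\det$ is concave and $\cI_{E_-}\ge0$,
\[
\cI_{E_+}(G)\le\cI_{E_+}(G)+\cI_{E_-}(G)\le2\cI_{E_0}(G)
\]
for every $G\in\cG$. Substituting this into \eqref{eq:Gamma} proves the claim.
\end{proof}

We now solve \eqref{eq:Gamma} for the scalar plant
\begin{equation}\label{eq:scalar}
y_{k+1}=ay_k+bu_k+\Sigma^{1/2}e_{k+1},\qquad b\ne0,
\end{equation}
which is \eqref{eq:innov} with $n=m=p=1$, $C=1$ and $L=a$. Let $X>0$ solve $X=Q+a^2XR/(R+b^2X)$. Then $H=R+b^2X$ and $J^\star=c+X\Sigma$. The regulator is $u_k=Fy_k$ with $F=-abX/H$, and its closed-loop pole is $a_c=a+bF$.

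\begin{proposition}\label{pr:scalar}
For the plant \eqref{eq:scalar}, stable or not,
\begin{equation}\label{eq:shannon}
\Gamma=\max_{q>0}\ \frac{\frac12\log(1+b^2q/\Sigma)}{J^\star+Hq}.
\end{equation}
The value is attained by the regulator with a white dither of the maximizing variance $q$, and by the static controller $K=F-a_c\beta$, where $\beta=bq/(\Sigma+b^2q)$.
\end{proposition}

\begin{proof}
Consider any admissible experiment, and let $q$ be the variance of $s=u-Fy$. By \eqref{eq:cost}, $J(E)=J^\star+Hq$. The signal $\xi=(1-a_c\lambda)y=\Sigma^{1/2}e+b\lambda s$ has variance $\Sigma+b^2q$. Since $\langle\log|1-a_c\lambda|\rangle=0$, Jensen's inequality gives
\[
\cI_E(0)\le\tfrac12\log(1+b^2q/\Sigma).
\]
As $0\in\cB(K)$ for every $K$, the right side of \eqref{eq:shannon} is an upper bound.

Now let $s$ be white and independent of $e$. Then $\xi$ is white, and the last inequality is an equality. Any other member of $\cB(K)$ has the form $G=b'\lambda/(1-a'\lambda)$, with $b'\ne0$ and $|a'+b'K|\ge1$. Take $N=[1-a'\lambda\;\;-b'\lambda]$. The process $\lambda s-\beta\xi$ is uncorrelated with the whole process $\xi$, and
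\[
N\zeta=\frac{(1-b'\beta)-(a'+b'K)\lambda}{1-a_c\lambda}\,\xi-b'(\lambda s-\beta\xi).
\]
Drop the spectrum of the second term, and use $\langle\log|g_0+g_1\lambda|\rangle\ge\log|g_1|$. This gives
\[
\cI_E(G)\ge\tfrac12\log(1+b^2q/\Sigma)+\log|a'+b'K|.
\]
The last term is nonnegative, so the upper bound is attained.
\end{proof}

For example, take $a=2$, $b=Q=R=\Sigma=1$ and $c=0$. Then $X=2+\sqrt5$, and the optimal dither variance is $q\approx1.52$. A certificate costs about $26.4\log(1/\delta)$ to leading order, compared with $J^\star\approx4.24$ per step for optimal regulation.

\section{Conclusion}

This paper determined the leading-order cost of a stability certificate that assumes only the plant order and the exogeneity of the noise. On minimal plants with a full-column-rank input matrix and Gaussian innovations, that cost is $\log(1/\delta)/\Gamma$. It is attained by a short pilot followed by one linear dithered experiment, and no adaptive experiment improves on it. The constant $\Gamma$ is therefore a benchmark for the conservatism of any certificate with the same guarantee. The design step and the test are not convex in general. It remains open whether an efficient algorithm can approach $\Gamma$, and how the lower-order terms depend on the plant dimensions.

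\end{document}
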